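\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\begin{center}
{\Large\bf A Neyman--Pearson Proof of Monotonicity of the Length of Classical Confidence Intervals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm} \centerline{Summary}
A theorem of Kagan and Malinovsky says that an extra observation shortens, on average, the standard level $1-\alpha$ interval for a gamma scale parameter or a normal variance, provided $\alpha$ is below a threshold. We deduce it from the fact that a test which ignores an observation loses power. One substitution then extends it to all $\alpha$. For the normal mean, Jensen's inequality replaces estimates of the gamma function and gives a stronger conclusion.\\
\noindent {\it Key words:} Gamma quantiles; Jensen's inequality; Neyman--Pearson lemma

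\section{Introduction and Lemmas}
More data should make a statistical procedure more accurate. For a procedure defined by minimizing the risk this is usually automatic, since one competitor is to discard the last observation. Sometimes more is true: \cite{KYBM} showed that even $n\,Var(\widehat\theta_n)$ is nonincreasing for the Pitman estimator $\widehat\theta_n$ of a location parameter. Equal-tailed confidence intervals, however, need not minimize the mean length, so their monotonicity requires a proof.

\cite{KM} studied this question for gamma and normal populations. Their Theorem 1 states that the mean length $L_n$ of the level $1-\alpha$ interval for a gamma scale parameter satisfies $L_{n+1}<L_n$ when $\alpha<\alpha^*$, where $\alpha^*$ is the height at which two gamma distribution functions cross. They find the sign pattern of the difference of the densities from convexity of the log-likelihood ratio, pass to the distribution functions by the intermediate value and Rolle theorems, and compare each endpoint separately.

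Our proof returns to the idea of discarding an observation. Each endpoint of the interval comes from a most powerful test, and a single comparison of two tests (Lemma~\ref{lem:ratio}) yields both the threshold and the theorem. Lemma~\ref{lem:half} is needed only to go further and remove the restriction on $\alpha$. The proofs are self-contained, and the references serve for attribution.

Let $Gamma(s,\beta)$ denote the law with density proportional to $x^{s-1}e^{-x/\beta}$, $x>0$, and let $\gamma_{s;\,u}$ be the $u$-quantile of $Gamma(s,1)$. Then
$$Q_s(u)=\gamma_{s;\,u}/s,\qquad 0<u<1,$$
is the quantile function of $Gamma(s,1/s)$, which has mean one.

\begin{lem}
\label{lem:ratio}
If $0<s<t$ and $0<p<q<1$, then
$$\frac{Q_s(p)}{Q_s(q)}<\frac{Q_t(p)}{Q_t(q)}.$$
\end{lem}
\begin{proof}
Put $b=\gamma_{s;\,p}/\gamma_{s;\,q}<1$. Observe independent $U\sim Gamma(s,\beta)$ and $V\sim Gamma(t-s,\beta)$, and test $\beta=1$ against $\beta=b$. The critical regions
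$$A=\{U\le\gamma_{s;\,p}\},\qquad B=\{U+V\le\gamma_{t;\,p}\}$$
both have size $p$, and $A$ has power $q$ by the choice of $b$. The likelihood ratio is $\Lambda=b^{-t}e^{-(1/b-1)(U+V)}$, so $B$ is a Neyman--Pearson region $\{\Lambda\ge k\}$, and
$$P_b(B)-q=E_1\left[(1_B-1_A)(\Lambda-k)\right]>0,$$
the integrand being nonnegative everywhere and positive on the non-null set $A\setminus B$. But $P_b(B)>q$ means $\gamma_{t;\,p}/b>\gamma_{t;\,q}$, which is the claim.
\end{proof}
The inequality itself is known; see \cite{SM}, and \cite{vZ} for a stronger ordering. The link between the power of one-sided tests and the spread of quantiles is the theme of \cite{Lehmann}.

\begin{cor}
\label{cor:cross}
For $0<s<t$ there is an $\alpha^*\in(0,1)$ such that $Q_t>Q_s$ on $(0,\alpha^*)$ and $Q_t<Q_s$ on $(\alpha^*,1)$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:ratio} the continuous function $Q_t/Q_s$ is strictly decreasing. It cannot stay on one side of $1$, because $\int_0^1Q_s=\int_0^1Q_t=1$.
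\end{proof}
The two distribution functions thus cross at height $\alpha^*$, so this is the threshold of \cite{KM}. For chi-squared laws the crossing goes back to \cite{SB}.

\begin{lem}
\label{lem:half}
For all $0<s<t$, one has $\alpha^*>1/2$.
\end{lem}
\begin{proof}
Let $Y_s\sim Gamma(s,1/s)$ and $\pi_s=P(Y_s\le1)$. The density of $\sqrt s\,\log Y_s$ is proportional to
$$g_s(w)=\exp\left\{-s\left(e^{w/\sqrt s}-1-w/\sqrt s\right)\right\}
=\exp\left\{-w^2\int_0^1(1-v)e^{vw/\sqrt s}\,dv\right\}.$$
As $s$ grows, $g_s(w)$ strictly decreases for $w<0$ and strictly increases for $w>0$. Hence $\pi_s/(1-\pi_s)=\int_{-\infty}^0g_s\big/\int_0^\infty g_s$ strictly decreases. Since $\pi_s\to1/2$ as $s\to\infty$ by the central limit theorem, $\pi_s>\pi_t>1/2$. Therefore $Q_t(\pi_s)>1=Q_s(\pi_s)$, and so $\alpha^*>\pi_s>1/2$.
\end{proof}
Monotonicity of $\pi_s$ was proved by \cite{Choj} and by \cite{Pinelis}. We follow the latter in using the odds and the central limit theorem. The variable $\sqrt s\,\log Y_s$, familiar from the log-gamma model (cf.\ \citealp{Prentice}), lets us compare the integrands pointwise.

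\section{Mean Length of the Classical Intervals}
\subsection{Interval for the Gamma Scale Parameter}
Let $T_n$ be the sum of $n$ independent observations from $Gamma(a,\beta)$, with $a>0$ known. Put $p=\alpha/2$ and $q=1-\alpha/2$. The standard level $1-\alpha$ interval for $\beta$ is $(T_n/\gamma_{na;\,q},\ T_n/\gamma_{na;\,p})$. As $ET_n=na\beta$, its mean length can be written as a product,
\begin{equation}
\label{eq:product}
L_n=\frac{\beta}{Q_{na}(p)}\left(1-\frac{Q_{na}(p)}{Q_{na}(q)}\right).
\end{equation}

\begin{thm}
\label{th:main}
For all $a>0$, $n\ge1$ and $0<\alpha<1$, one has $L_{n+1}<L_n$.
\end{thm}
\begin{proof}
Take $s=na$ and $t=(n+1)a$. Both factors in \eqref{eq:product} are positive. On passing from $n$ to $n+1$, the second strictly decreases by Lemma~\ref{lem:ratio}, and the first does not increase if $p\le\alpha^*$, by Corollary~\ref{cor:cross}. This proves the assertion for $\alpha\le2\alpha^*$, which already contains the theorem of \cite{KM}. By Lemma~\ref{lem:half}, this range includes every $\alpha\in(0,1)$.
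\end{proof}

The product form also closes a small gap. The earlier proof asserts that the means of both endpoints move inward. This requires $1-\alpha/2>\alpha^*$, which does not follow from $\alpha<\alpha^*$. For example, if $a=1/2$, $n=1$ and $\alpha=1/2$, then
$$Q_{1/2}(3/4)=\left(\Phi^{-1}(7/8)\right)^2\approx1.32,\qquad Q_1(3/4)=\log4\approx1.39,$$
where $\Phi$ is the standard normal distribution function. Thus $\alpha^*>3/4>\alpha$, yet the mean of the lower endpoint moves outward.

For unequal tails, $p=\alpha_1$ and $q=1-\alpha_2$, the same proof gives $L_{n+1}<L_n$ whenever $0<\alpha_1\le\alpha^*$ and $0<\alpha_2<1-\alpha_1$. The bound on $\alpha_1$ is sharp. Indeed, $L_n\to\beta/Q_{na}(\alpha_1)$ as $\alpha_2\to0$, so for $\alpha_1>\alpha^*$ and small $\alpha_2$ the inequality is reversed.

Corollary~\ref{cor:cross} also covers one-sided bounds of level $1-\alpha$. From $n$ to $n+1$, the mean $\beta/Q_{na}(\alpha)$ of the upper bound decreases exactly when $\alpha<\alpha^*$, and the mean $\beta/Q_{na}(1-\alpha)$ of the lower bound increases exactly when $\alpha<1-\alpha^*$.

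\subsection{Interval for the Normal Variance}
Let $S_n^2$ be the sample variance of $n\ge2$ observations from $N(\mu,\sigma^2)$. Then $S_n^2/\sigma^2\sim Gamma(s,1/s)$ with $s=(n-1)/2$, and the standard interval for $\sigma^2$ is
$$\left(S_n^2/Q_s(1-\alpha/2),\ \ S_n^2/Q_s(\alpha/2)\right).$$
Its mean length is \eqref{eq:product} with $\sigma^2$ in place of $\beta$ and $s$ in place of $na$. The proof of Theorem~\ref{th:main}, with $t=n/2$, gives $L_{n+1}<L_n$ for every $\alpha\in(0,1)$.

\subsection{Interval for the Normal Mean}
Student's interval is $\overline X_n\pm\tau_{n-1}S_n/\sqrt n$, where $\tau_d$ is the $(1-\alpha/2)$-quantile of Student's law with $d$ degrees of freedom. Its mean length is $L_n=2\tau_{n-1}ES_n/\sqrt n$. To obtain $L_{n+1}<L_n$, \cite{KM} combine monotonicity of $\tau_d$, two-sided bounds for a ratio of gamma functions, and a separate check of small $n$. Keeping $\tau_{n-1}$ and $S_n$ together avoids all three steps and gives an analogue of the inequality for Pitman estimators.

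\begin{thm}
\label{th:student}
For all $n\ge2$ and $0<\alpha<1$, one has $\sqrt{n+1}\,L_{n+1}<\sqrt n\,L_n$.
\end{thm}
\begin{proof}
Let $Z_0,\ldots,Z_n$ be independent standard normal variables and put $R_d=\sqrt{(Z_1^2+\cdots+Z_d^2)/d}$, so that $\sqrt n\,L_n=2\sigma\tau_{n-1}ER_{n-1}$. The bounded, nonconstant variable $K=\tau_{n-1}R_{n-1}/R_n$ depends only on the direction of $(Z_1,\ldots,Z_n)$, so it is independent of $(Z_0,R_n)$. The function $H(v)=P(|Z_0|\le vR_n)$ is increasing and strictly concave for $v\ge0$, because Student's density strictly decreases there. By Jensen's inequality,
$$H(\tau_n)=1-\alpha=P(|Z_0|\le KR_n)=EH(K)<H(EK).$$
Hence $\tau_nER_n<EK\cdot ER_n=\tau_{n-1}ER_{n-1}$.
\end{proof}
This comparison is also implicit in the theory of \cite{Pratt}, which derives bounds on mean length from the optimality of tests.

\subsection{A Further Example}
\cite{KM} also treat the Pareto density $(\theta-1)x^{-\theta}$, $x\ge1$, $\theta>1$, by their comparison of endpoints. Our method again covers every $\alpha$. For $n\ge2$, $p=\alpha/2$ and $q=1-\alpha/2$, the interval based on the pivot $(\theta-1)\sum\log X_i\sim Gamma(n,1)$ has mean length
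$$L_n=(\theta-1)\,\frac{\gamma_{n;\,q}}{n-1}\left(1-\frac{Q_n(p)}{Q_n(q)}\right).$$
By Lemma~\ref{lem:ratio} it is enough to show that $\gamma_{m+1;\,q}/m$ decreases in $m\ge1$. For $G_m\sim Gamma(m+1,1)$ and a fixed $c\ge1$, the density of $\sqrt m\,(G_m/(cm)-1)$ is proportional to
$$1_{\{w>-\sqrt m\}}\exp\left\{-(c-1)\sqrt m\,w-w^2\int_0^1\frac{v\,dv}{1+vw/\sqrt m}\right\}.$$
This is nondecreasing in $m$ for $w<0$ and strictly decreasing for $w>0$, so $P(G_m\le cm)$ strictly increases in $m$. For $c=1$ the limit is $1/2$, whence $\gamma_{m+1;\,q}>m$. We may therefore take $c=\gamma_{m+1;\,q}/m$ and obtain $P(G_{m+1}\le c(m+1))>q$, that is, $\gamma_{m+2;\,q}/(m+1)<c$. Thus $L_{n+1}<L_n$.

\section{An Open Problem}
\cite{KM} ask whether the mean length of the equal-tailed interval is monotone in a general natural exponential family. We do not settle this. The Neyman--Pearson comparison is available in every such family. Our proof also uses the scale structure, which makes the ratio of the endpoints nonrandom and gives \eqref{eq:product}. A general proof along these lines would need a substitute for that factorization.

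\end{document}
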